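# CAUSAL DISCOVERY ON PROCESS GRAPHS

Claude

*Autonomous unpublished manuscript*

## WHAT THE SPECTRAL DENSITY DETERMINES UNDER FEEDBACK AND LATENT CONFOUNDING

**Abstract.** A structural equation process is a linear causal model of time series on a finite mixed graph, the process graph. We determine exactly how much of this graph can be recovered from a generic spectral density when the time lags are unknown and unbounded and any pattern of feedback and latent confounding is allowed. The answer is a supergraph, the *completion*, which is computed by maximum flows in polynomial time. Under a standard bound on contemporaneous effects, a feature of the graph is generically identifiable if and only if it is a function of the completion. Without the bound, the only further ambiguity is which variable each equation is solved for. It follows that all bow-free acyclic graphs, including Markov equivalent ones, can be told apart. We also characterise the direct effects that are identifiable without knowing the graph, and we give consistent discovery procedures.

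## 1. Introduction

Causal discovery seeks to learn the graph of a structural causal model (SCM) from observations. Its basic question is which graphs the observations can tell apart. For linear Gaussian SCMs on directed acyclic graphs (DAGs), the answer is Markov equivalence [26]. Markov equivalence is also understood for ancestral graphs [1], but confounding and feedback create constraints that are not conditional independences. Equivalence with respect to all constraints has been studied for bow-free acyclic graphs [18, 25], for unconfounded cyclic graphs [12] and for simple graphs [2]. To our knowledge, no characterisation is known for general mixed graphs. Recent progress on cyclic models with latent variables relies on non-Gaussian noise [6].

For time series, Reiter, Gerhardus, Wahl and Runge [20] showed that a structural vector autoregressive (SVAR) process with latent components is a *structural equation process* (SEP) on its process graph. Each directed edge carries a filter, and the spectral density has the same algebraic form as the covariance of a linear SCM. They proposed to discover the process graph directly from the spectral density. The sequel [21] characterises $d$- and $t$-separation by rank conditions, which recovers the Markov equivalence class of an acyclic process graph.

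**Beyond Markov equivalence.** Rank conditions do not use the fact that a filter acts only on the present and the past. For two processes this fact underlies the test of Sims [23]. For unconfounded minimum-phase networks without contemporaneous effects, it determines the whole network [13]. With latent processes, existing results restrict the order and the number of latent components [10], use only independence statements [11, 17], or identify effects in a graph that is already known [14, 21, 22]. The **main goal** of this work is to find all the information that the spectral density holds about a mixed process graph. Our contributions are as follows.

1. Theorem 1 shows that the completion $\widehat G$ is exactly the identifiable part of an arbitrary mixed process graph $G$.
2. Corollaries 1 and 2 determine, in polynomial time, the edges and the direct effects that are identifiable when the graph is unknown.
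3. Theorem 2 shows that graphs with at most one edge per pair of nodes are pairwise distinguishable. Corollary 3 gives a sharp density threshold below which a random mixed graph is distinguishable from every other mixed graph.
4. Theorem 3 shows, for a class containing all bow-free graphs, that every sparsest graph fitting the spectral density is equivalent to the true one. Corollary 4 gives consistent procedures.

Several ideas come from earlier work. Our flow graph is a variant of the one used for the half-trek criterion [9]. The zero pattern of the matrix relating two explanations of the data is used for non-Gaussian models in [24]. Comparing tangent spaces at two preimages is familiar from tensor decomposition [5]. Greatest elements of equivalence classes occur for local independence graphs [17] and for presentations of transversal matroids [3]. Our notion of genericity is a polynomial version of cyclicity for the backward shift [8], and selection by sparsity follows [19]. The key step here is to differentiate the spectral identity algebraically, treating all anti-causal filters as constants.

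Section 2 illustrates the results and Section 3 fixes the setting. Sections 4 and 5 contain the main theorems, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Illustration of main results

There are eight mixed graphs on two nodes. In a linear Gaussian SCM, the seven non-empty ones describe the same distributions. For processes, the graph $X\to Y$ forces the regression filter of $Y$ on $X$ to be one-sided, whereas $X\leftrightarrow Y$ does not. There turn out to be four classes: the empty graph, $X\to Y$, $Y\to X$, and the remaining five graphs together.

**Example 1 (Front-door graph).** The running example of [20] has edges $X\to W\to Y$, $X\to Y$ and $X\leftrightarrow Y$. All nodes are adjacent, so there is no $d$-separation to detect. Nevertheless, only two of the 512 mixed graphs on three nodes have the same completion: this graph, and the one obtained by deleting $X\to Y$. A generic spectral density therefore reveals the chain $X\to W\to Y$, its two filters, and the confounding of $X$ and $Y$.

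**Example 2 (Instrumental process).** The completion of $X\to W\to Y$, $W\leftrightarrow Y$ has the additional edges $X\to Y$ and $Y\to W$. So the spectral density reveals that $X$ is an unconfounded source, but it does not confirm the exclusion restriction.

| Candidate graphs | Linear Gaussian SCM | SEP |
|---|---|---|
| DAGs | Markov equivalence class | the graph |
| Bow-free acyclic graphs | in general a class of several graphs | the graph |
| All mixed graphs | no characterisation known | the completion |

*Table 1. What generic second moments determine.*

## 3. Preliminaries

### 3.1. Graphical notions

A mixed graph $G=(O,D,B)$ has $n$ nodes, directed edges $D$ and bidirected edges $B$. There are no self-edges, but $u\to v$, $v\to u$ and $u\leftrightarrow v$ may coexist. We write $\mathrm{pa}(v)$ for the parents of $v$ and put
$$\mathrm{pa}[v]=\mathrm{pa}(v)\cup\{v\},\qquad \mathrm{sib}[v]=\{v\}\cup\{u:u\leftrightarrow v\},\qquad N(v)=O\setminus \mathrm{sib}[v].$$
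The graph is *bow-free* if $\mathrm{pa}(v)\subset N(v)$ for all $v$. It is *simple* if each pair of nodes carries at most one edge. Its *size* is $|G|=|D|+2|B|$, where $|B|$ counts unordered pairs.

The *flow graph* is obtained from $(O,D)$ by adding a copy $\tilde u$ of each node $u$, with edges $\tilde u\to w$ for all $w\in\mathrm{sib}[u]$. For $X\subset O\cup\tilde O$ and $P\subset O$, let $\rho(X,P)$ be the largest number of vertex-disjoint directed paths from $X$ to $P$. Paths of length zero are allowed. This number is a maximum flow.

A pair of $O\times O$ matrices $(A,\Omega)$ *has pattern $G$* if $A$ is invertible with unit diagonal, $A_{vp}=0$ for $p\notin\mathrm{pa}[v]$, and $\Omega_{vu}=0$ for $u\in N(v)$. The other $n+|G|$ entries are called *free*. Here $\Omega_{uv}$ and $\Omega_{vu}$ count separately.

**Lemma 1.** *Let $(A,\Omega)$ have pattern $G$ over a field of characteristic zero. Index the columns of $M=(A^{-1}\mid A^{-1}\Omega)$ by $O\cup\tilde O$. Then $\operatorname{rank}M_{P,X}\le\rho(X,P)$. Equality holds if the free entries are algebraically independent. It also holds for almost all real pairs with $\Omega$ symmetric.*

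The first two claims are the classical rank formula for path matrices [15, 16]. The last is checked in Appendix A.

### 3.2. Structural equation processes

Let $\mathcal W$ be the Banach algebra of series $\sum_{k\in\mathbb Z}a_kz^k$ on the unit circle with real, absolutely summable coefficients. The subalgebras $\mathcal W_+$ and $\mathcal W_-$ consist of the series supported on $k\ge0$ and on $k\le0$. For a matrix over $\mathcal W$, put $M^\dagger(z)=M(1/z)^\top$.

An SEP has a link function $\mathfrak H_{p,v}\in\mathcal W_+$ for each edge $p\to v$, and a noise spectral density $\Omega$. We set $A=(I-\mathfrak H)^\top$.

**Definition 1 (Parameter space).** $\Theta(G)$ is the set of pairs $\theta=(A,\Omega)$ with pattern $G$ such that

- $A$ has entries in $\mathcal W_+$, and $\det A$ has no zero in the closed unit disc;
- $\Omega=\Omega^\dagger$ has entries in $\mathcal W$ and is positive definite on the unit circle.

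$\Theta_{<1}(G)$ is the subset on which the lag-zero coefficients satisfy $\sum_{p\ne v}|A_{vp}(0)|<1$ for every $v$.

Both sets are open in a Banach space. By Wiener's lemma, $A^{-1}$ has entries in $\mathcal W_+$. The observed process is the centred stationary Gaussian process with spectral density
$$\mathcal S(\theta)=A^{-1}\Omega\,(A^{-1})^\dagger. \tag{1}$$
This is the parameterisation by summable filters of [20, Appendix A], with convergence of the path series relaxed to invertibility of $A$. The bound defining $\Theta_{<1}$ follows from the stability assumption of [21]. It holds trivially when there are no contemporaneous effects.

### 3.3. Generic parameters

**Definition 2.** A parameter $\theta$ is *generic* if its free entries satisfy no non-zero polynomial equation with coefficients in $\mathcal W_-$.

A parameter is described by the lag-zero noise covariance and by $n+|G|$ one-sided sequences. These are the coefficients of the link functions and the positive-lag coefficients of the free entries of $\Omega$. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

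**Proposition 1.** *Generic parameters form a residual Borel set. Moreover, suppose that the coefficients are drawn independently, that they are almost surely summable, and that each of the $n+|G|$ sequences has infinitely many coefficients with atomless laws. Then $\theta$ is generic almost surely.*

The proof is in Appendix A. Any rate of decay is allowed, and the contemporaneous effects may be zero. A model of finite order is not generic in this sense. We return to such models in Corollary 4.

**Lemma 2.** *For generic $\theta$ there is a ring homomorphism from $\mathcal W$ to a field $F$ that is injective on $\mathcal W_+$ and on the ring $\mathcal W_-[\theta]$ generated by $\mathcal W_-$ and the free entries.*

*Proof.* A non-zero element of $\mathcal W_+$ or $\mathcal W_-$ is non-zero almost everywhere on the circle, so it is not a zero divisor. By genericity, $\mathcal W_-[\theta]$ is a polynomial ring over a domain. Hence the products $ab$ with $0\ne a\in\mathcal W_+$ and $0\ne b\in\mathcal W_-[\theta]$ form a multiplicative set that does not contain zero. Choose a prime ideal $\mathfrak p$ disjoint from this set, and let $F$ be the fraction field of $\mathcal W/\mathfrak p$. ∎

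We write $K\subset F$ for the fraction field of $\mathcal W_-$. The free entries of $\theta$ are algebraically independent over $K$.

## 4. The completion of a process graph

### 4.1. Constructing the completion

A *preorder* is a family of sets $V(v)\ni v$ such that $w\in V(v)$ implies $V(w)\subset V(v)$. The matrices $T$ with $T_{vw}=0$ for $w\notin V(v)$ form an algebra $\mathbb T_V$, which is closed under inversion. Informally, $V(v)$ lists the equations that might be mixed into the equation of $v$ without changing the spectral density.

Given $V$, put $Z(v)=O\setminus V(v)$ and $X(v)=Z(v)\cup\{\tilde u:u\in N(v)\}$. Define
$$C(v)=\bigl\{u\in N(v):\ \rho\bigl(X(v)\setminus\{\tilde u\},\mathrm{pa}(v)\bigr)=\rho\bigl(X(v),\mathrm{pa}(v)\bigr)\bigr\}.$$
These are the nodes whose noise is a spare instrument for the equation of $v$.

**Definition 3 (Completion).** Start with $V(v)=O$ for all $v$. In each round, compute the sets $C(v)$, and keep $w$ in $V(v)$ exactly if
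$$C(v)\subset C(w),\qquad\text{and}\qquad w\in C(x)\ \text{ for every $x$ with } v\in C(x). \tag{2}$$
Stop when $V$ no longer changes. With the final sets, the *completion* $\widehat G$ has the following edges between distinct nodes:
$$u\leftrightarrow v\iff u\notin C(v),\qquad\qquad p\to v\iff \rho\bigl(Z(v),\mathrm{pa}(v)\cup\{p\}\bigr)=\rho\bigl(Z(v),\mathrm{pa}(v)\bigr).$$
We write $\widehat{\mathrm{pa}}$ for parents in $\widehat G$.

Each round intersects $V$ with another preorder. So there are at most $n^2$ rounds, each using $O(n^2)$ maximum flows. Clearly $G\subset\widehat G$. Lemma 3 below shows that the rule for bidirected edges is symmetric.

In Example 1, the first round gives $C(X)=\{W\}$, $C(W)=\{X,Y\}$ and $C(Y)=\emptyset$. Hence $V(X)=\{X\}$, $V(W)=\{W\}$ and $V(Y)=\{X,Y\}$. The second round gives $C(Y)=\{W\}$ and leaves $V$ unchanged. No edge is added.

The construction has a linear-algebraic meaning. Let $(A,\Omega)$ have pattern $G$ over a field $F$. Write $A_w$ for the rows of $A$, $e_p$ for the unit vectors, and $F^P$ for the vectors supported on $P$. For any preorder $V$, put
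$$\begin{aligned}
\mathcal A_v&=\operatorname{span}\{A_w:w\in V(v)\}, & Y_v&=F^{\mathrm{pa}(v)}\cap\mathcal A_v,\\
Q_v&=F^{\mathrm{pa}(v)}+\mathcal A_v, & U_v&=\{m\in F^{N(v)}:\ yA^{-1}\Omega\, m=0\ \text{ for all }y\in Y_v\}.
\end{aligned}$$
A row vector $y$ lies in $\mathcal A_v$ exactly when $yA^{-1}$ vanishes on $Z(v)$. Therefore
$$\dim U_v=|N(v)|-\operatorname{rank}M_{\mathrm{pa}(v),X(v)}+\operatorname{rank}M_{\mathrm{pa}(v),Z(v)}. \tag{3}$$
Moreover, $u$ lies in the support of $U_v$ exactly when deleting the column $\tilde u$ preserves the rank of $M_{\mathrm{pa}(v),X(v)}$. Whenever equality holds throughout Lemma 1, we obtain
$$\operatorname{supp}U_v=C(v),\qquad\text{and, for the final $V$,}\qquad \widehat{\mathrm{pa}}[v]=\{p:e_p\in Q_v\}. \tag{4}$$
In that case no non-zero vector of $U_v$ is supported on $N(v)\setminus C(v)$, so
$$Y_v\to F^{N(v)\setminus C(v)},\qquad y\mapsto (yA^{-1}\Omega)_{N(v)\setminus C(v)}\qquad\text{is onto.} \tag{5}$$

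**Lemma 3.** *The final sets have the following properties.*

1. *If $u\in C(v)$, $w\in V(v)$ and $x\in V(u)$, then $x\in C(w)$.*
2. *$u\in C(v)$ if and only if $v\in C(u)$.*
3. *$C(v)\subset Z(v)$.*

*Proof.* For (1), the first part of condition (2) gives $u\in C(w)$, and the second part then gives $x\in C(w)$. Next, let $u\in C(v)$. Taking $w=v$ shows $V(u)\subset N(v)$. Hence $(yA^{-1}\Omega)_v=0$ for all $y\in Y_u$, so $e_v\in U_u$ and $v\in C(u)$. Finally, a node $w\in C(v)\cap V(v)$ would satisfy $w\in C(w)\subset N(w)$, which is impossible. ∎

### 4.2. The equivalence theorem

Two graphs *overlap* if any two residual subsets of their parameter spaces contain parameters with the same spectral density. Thus overlapping graphs cannot be separated by discarding exceptional parameters.

We call $G'$ a *renormalisation* of $G$ if there is a permutation $\pi$ with $\mathrm{pa}'[v]=\mathrm{pa}[\pi v]$ for all $v$, and with $u\leftrightarrow v$ in $G'$ exactly when $\pi u\leftrightarrow\pi v$ in $G$. The equations are then the same, but they are solved for different variables. Reversing a directed cycle graph is an example.

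**Theorem 1 (Equivalence of process graphs).** *Let $G$ and $G'$ be mixed graphs on $O$.*

*(a) If generic parameters $\theta\in\Theta_{<1}(G)$ and $\theta'\in\Theta_{<1}(G')$ have the same spectral density, then $\widehat G=\widehat{G'}$.*

*(b) Every graph $G_1$ with $G\subset G_1\subset\widehat G$ overlaps with $G$ within $\Theta_{<1}$.*

*(c) If $\Theta_{<1}$ is replaced by $\Theta$ in (a), then $\widehat{G'}$ is a renormalisation of $\widehat G$. Within $\Theta$, every graph overlaps with each of its renormalisations.*

Call a function $\varphi$ of the graph *generically identifiable* if there are residual sets of parameters, one for each graph, on which the spectral density determines $\varphi$. By (a) and (b), this holds within $\Theta_{<1}$ **if and only if $\varphi$ depends only on the completion**. Within $\Theta$, the same is true of the completion up to renormalisation. We call two graphs *equivalent* if they have the same completion.

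The theorem rests on two propositions, proved in Appendices B and C.

**Proposition 2 (Rigidity).** *Let $\theta\in\Theta(G)$ and $\theta'\in\Theta(G')$ be generic with $\mathcal S(\theta)=\mathcal S(\theta')$. Put $T=A'A^{-1}$, and let $\pi$ be any permutation with $T_{v,\pi v}\ne0$ for all $v$. Then the final sets of the two graphs satisfy*
$$V(\pi v)=\pi V'(v),\qquad C(\pi v)=\pi C'(v),\qquad \widehat{\mathrm{pa}}[\pi v]=\widehat{\mathrm{pa}}{}'[v],$$
*and $T_{vw}=0$ for $w\notin V(\pi v)$.*

**Proposition 3 (Deformation).** *There are a parameter $\theta_0\in\Theta_{<1}(G)$, a Banach space $\mathcal C$, and a smooth map $\Psi$ from a neighbourhood of $(\theta_0,0)$ in $\Theta_{<1}(G)\times\mathcal C$ to $\Theta_{<1}(\widehat G)$, with the following properties.*

1. *$\Psi(\theta,0)=\theta$ and $\mathcal S(\Psi(\theta,c))=\mathcal S(\theta)$.*
2. *The derivative of $\Psi$ at $(\theta_0,0)$ has a bounded right inverse.*
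3. *If $p\in\widehat{\mathrm{pa}}(v)$ and $\rho(Z(v),\widehat{\mathrm{pa}}(v)\setminus\{p\})=\rho(Z(v),\mathrm{pa}(v))$, then $\theta$ and $\Psi(\theta,c)$ have different link functions $\mathfrak H_{p,v}$ for a dense open set of $(\theta,c)$.*

*Proof of Theorem 1.* (a) Let $x$ be column $v$ of $A(0)^{-1}$. For $p\ne v$ we have $x_p=-\sum_{q\ne p}A_{pq}(0)x_q$, so $|x_p|<\|x\|_\infty$. Hence $|x_v|=\|x\|_\infty$, and
$$T_{vv}(0)=x_v+\sum_{p\ne v}A'_{vp}(0)x_p\ne0 .$$
So Proposition 2 applies with $\pi$ the identity. In particular, the two parameters also share the final preorder $V$ and the spaces $\mathcal A_v$.

(b) Since $\Psi$ is a submersion near $(\theta_0,0)$, the set $\mathcal M=\Psi^{-1}(\Theta_{<1}(G_1))$ is locally a Banach manifold, and $\Psi:\mathcal M\to\Theta_{<1}(G_1)$ is a submersion. The projection $\mathcal M\to\Theta_{<1}(G)$ has the section $\theta\mapsto(\theta,0)$, so it too is a submersion near $(\theta_0,0)$. Both maps are therefore open and continuous there. Preimages of residual sets under such maps are residual, and by Baire's theorem they intersect.

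(c) Since $\det T\ne0$, some permutation $\pi$ satisfies the hypothesis of Proposition 2. This gives the first claim. Now let $G'$ be a renormalisation of $G$. Near a constant parameter whose free entries are all non-zero, put $A'_v=A_{\pi v}/A_{\pi v,v}$ and $\Omega'=A'\mathcal S(\theta)A'^\dagger$. This is a homeomorphism between open subsets of $\Theta(G)$ and $\Theta(G')$ that preserves the spectral density. ∎

### 4.3. Edges and causal effects when the graph is unknown

**Corollary 1 (Structure of a class).** *$\widehat G$ is the greatest graph equivalent to $G$. Any two equivalent graphs are connected, within their class, by insertions and deletions of single edges. An edge belongs to every graph of the class if and only if it lies in $\widehat G$ and deleting it from $\widehat G$ changes the completion.*

*Proof.* By Theorem 1(b), Proposition 1 and Theorem 1(a), every graph between a member of the class and $\widehat G$ is itself a member. All three claims follow. ∎

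Thus every possible edge can be classified as present, absent or undetermined in polynomial time.

**Corollary 2 (Direct effects).** *Let $p\ne v$, and suppose that $p\notin\widehat{\mathrm{pa}}(v)$ or*
$$\rho\bigl(Z(v),\widehat{\mathrm{pa}}(v)\setminus\{p\}\bigr)<\rho\bigl(Z(v),\mathrm{pa}(v)\bigr).$$
*Then $\mathfrak H'_{p,v}=\mathfrak H_{p,v}$ for every graph $G'$ and every pair $\theta,\theta'$ as in Theorem 1(a). If the condition fails, there is such a pair with $G'=\widehat G$ and $\mathfrak H'_{p,v}\ne\mathfrak H_{p,v}$, and it can be chosen in any prescribed residual sets.*

*Proof.* The vector $y=A'_v-A_v$ lies in $\mathcal A_v$ and is supported on $\widehat{\mathrm{pa}}(v)$. So it is a left null vector of $(A^{-1})_{\widehat{\mathrm{pa}}(v),Z(v)}$, a matrix of rank $\rho(Z(v),\mathrm{pa}(v))$. If deleting row $p$ lowers this rank, then $y_p=0$. For the converse, add the dense open set of Proposition 3(3) to the Baire argument for Theorem 1(b). ∎

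## 5. Discovering the process graph

### 5.1. Graphs that are determined exactly

**Theorem 2 (Simple graphs).** *Each equivalence class contains at most one simple graph. If $G$ and $G'$ are simple, and generic parameters $\theta\in\Theta_{<1}(G)$ and $\theta'\in\Theta_{<1}(G')$ have the same spectral density, then $G=G'$ and $\theta=\theta'$. If both graphs are also acyclic, the same holds with $\Theta$ in place of $\Theta_{<1}$.*

The acyclic simple graphs are the bow-free acyclic graphs. They include all DAGs and all ancestral graphs without undirected edges.

*Proof.* Let $G$ be simple, and put $E(v)=N(v)\setminus C(v)$ for the final sets. By (5), Lemma 3(3) and $\mathrm{pa}(v)\subset N(v)$,
$$|E(v)|\le\dim Y_v=|\mathrm{pa}(v)|-\rho(Z(v),\mathrm{pa}(v))\le|\mathrm{pa}(v)|-|\mathrm{pa}(v)\cap C(v)|=|\mathrm{pa}(v)\cap E(v)|.$$
So $E(v)\subset\mathrm{pa}(v)$. By Lemma 3(2), any $u\in E(v)$ would give both $u\to v$ and $v\to u$. Hence $C(v)=N(v)$. Consequently $\widehat G$ has the same bidirected edges as $G$, and $V(v)\subset\mathrm{sib}[v]$.

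Principal submatrices of a generic $A$ are invertible, and $v$ has no parent in $V(v)$. So $A_v$ is the unique vector of $\mathcal A_v$ that agrees with $e_v$ on $V(v)$. By Theorem 1(b), choose generic parameters of $G$ and $\widehat G$ with the same spectral density. They share $V$ and $\mathcal A_v$, so
$$A_v=e_v\,(\widehat A_{V(v),V(v)})^{-1}\,\widehat A_{V(v),O}.$$
The support of the right-hand side depends only on $\widehat G$. Thus $\widehat G$ determines $G$. For the second claim, Theorem 1(a) now gives $G=G'$. The shared spaces $\mathcal A_v$ give $A=A'$, and (1) gives $\Omega=\Omega'$.

Finally, let both graphs be acyclic, and take $T$ and $\pi$ as in Proposition 2. We prove $A'_s=A_s$ by induction along a topological order of $G'$. Let $L$ be the set of nodes preceding $s$. By induction, $T_x=e_x$ and $\pi x=x$ for $x\in L$, and $L$ is closed under taking parents in $G$. For $w\notin L$ we therefore have $T_{sw}=(A^{-1})_{sw}$. This is non-zero exactly when $w$ is an ancestor of $s$ in $G$, where $s$ counts as its own ancestor.

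It follows that $v=\pi s$ is an ancestor of $s$ outside $L$, and that all such ancestors lie in $V(v)\subset\mathrm{sib}[v]$. If $v\ne s$, the next node on a directed path from $v$ to $s$ would be both a child and a sibling of $v$. So $\pi s=s$. Since $G$ is bow-free, all parents of $s$ then lie in $L$. Thus $T_s$ is supported on $J=(L\cup\{s\})\cap\mathrm{sib}[s]$.

The bidirected edges of $G$ and $G'$ agree on $L\cup\{s\}$, because $\pi$ fixes these nodes. Both graphs are bow-free, so $(T_s-e_s)A=A'_s-A_s$ vanishes on $J$. As $A_{J,J}$ is invertible, $T_s=e_s$. This completes the induction. Hence $\theta=\theta'$, and genericity gives $G=G'$. ∎

For typical graphs, no restriction on the competing graph is needed.

**Corollary 3 (A sharp threshold).** *Fix $\alpha,\beta\in(0,1)$. Include each directed edge with probability $\alpha$ and each bidirected edge with probability $\beta$, independently. The following hold with probability tending to one as $n\to\infty$.*

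- *If $\alpha+\beta<1$, then $G$ is the only graph in its class, and all direct effects satisfy the condition of Corollary 2.*
- *If $\alpha+\beta>1$, then $\widehat G$ contains every possible edge.*

*Proof.* The sets $\mathrm{pa}(v)\setminus N(v)$ and $N(v)\setminus\mathrm{pa}(v)$ have sizes $(\alpha\beta+o(1))n$ and $((1-\alpha)(1-\beta)+o(1))n$, uniformly in $v$. The first constant is the smaller one exactly when $\alpha+\beta<1$. The bidirected edges between these sets form an independent random bipartite graph. By Hall's theorem and a union bound, it has a matching covering the smaller side, except with exponentially small probability. The same is true after adding or removing one node. We combine such matchings with the paths $\tilde p\to p$ for $p\in\mathrm{pa}(v)\cap N(v)$.

Let $\alpha+\beta<1$. Then, for every $u$, disjoint paths from the copies of $N(v)\setminus\{u\}$ reach all of $\mathrm{pa}(v)$. So the first round gives $C(v)=N(v)$. With high probability no $N(v)$ is contained in another, and then $V(v)=\{v\}$ for all $v$. The final preorder is shared by the whole class, since every member overlaps with $\widehat G$. Any graph with this final preorder equals its completion and satisfies the condition of Corollary 2.

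Let $\alpha+\beta>1$. Then all copies of $N(v)$ reach $\mathrm{pa}(v)$ along disjoint paths. So $C(v)=Z(v)=\emptyset$ for all $v$. ∎

For comparison, a linear Gaussian SCM on such a graph has more parameters than covariances as soon as $2\alpha+\beta>1$.

### 5.2. Sparsest fit and consistent discovery

Call $G$ *regular* if $\rho(\{\tilde u:u\in N(v)\},\mathrm{pa}(v))=|\mathrm{pa}(v)|$ for all $v$. This is the half-trek criterion [9] without its ordering requirement. Every bow-free graph is regular, whatever its cycles. For a regular true graph, the competing parameter need not be assumed generic.

**Theorem 3 (Sparsest fit).** *Let $G$ be regular and $\theta\in\Theta(G)$ generic. Let $G'$ be any mixed graph, and let $\theta'\in\Theta(G')$ be any parameter with $\mathcal S(\theta')=\mathcal S(\theta)$. Then $|G'|\ge|G|$. If equality holds, then $\theta'$ is generic, so Theorems 1 and 2 apply to the pair.*

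*Proof.* Work in the field of Lemma 2. The entries of $A^\dagger$ lie in $K$, so $R=\mathcal S A^\dagger=A^{-1}\Omega$ has entries in $K(\mathcal S)$. By regularity and Lemma 1, the linear equations $A_vR_{O,N(v)}=0$ determine the free entries of $A_v$. Hence $A$ and $\Omega=AR$ have entries in $K(\mathcal S)$. This field therefore has transcendence degree $n+|G|$ over $K$.

It is also contained in the field generated over $K$ by the $n+|G'|$ free entries of $\theta'$. So $|G'|\ge|G|$. In case of equality, these entries are algebraically independent over $K$, and $\theta'$ is generic. ∎

To obtain an estimator, fix a compact set $\mathcal K(G')\subset\Theta_{<1}(G')$ for every graph $G'$. For instance, one may bound the coefficients by a summable envelope and impose a margin in each inequality of Definition 1. Measure the distance between autocovariance sequences by $\sum_k2^{-|k|}\|\mathbf C(k)-\mathbf C'(k)\|$. Given $m$ observations, let $G_m$ be a graph of least size for which some parameter in $\mathcal K(G_m)$ comes within $m^{-1/3}$ of the sample autocovariances.

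**Corollary 4 (Consistency).**

*(a) Let $G$ be regular. There is a dense open set $\mathcal O\subset\Theta_{<1}(G)$, containing all generic parameters, such that for $\theta\in\mathcal O\cap\mathcal K(G)$ the graph $G_m$ is equivalent to $G$ with probability tending to one. If $G$ is simple and only simple graphs are considered, the conclusion is $G_m=G$.*

*(b) Draw $G$ from any prior on all mixed graphs. Draw $\theta$ from a law as in Proposition 1, conditioned on $\Theta_{<1}(G)$. Then the posterior probability of the true class tends to one almost surely.*

Since $\mathcal O$ is open, it contains every sufficiently long truncation of a generic parameter. So part (a) also covers models with finitely many lags.

*Proof.* (a) Call $G'$ wrong if $|G'|\le|G|$ and $G'$ is not equivalent to $G$. Let $\mathcal O$ be the set of $\theta$ such that $\mathcal S(\theta)$ lies in none of the compact sets $\mathcal S(\mathcal K(G'))$ with $G'$ wrong. This set is open, and by Theorems 3 and 1 it contains the generic parameters. For $\theta\in\mathcal O$, each of these compact sets is at positive distance from the truth.

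For a Gaussian process with summable autocovariances, the sample autocovariance at lag $k$ has expected error $O(m^{-1/2}+|k|/m)$, uniformly in $k$; see [4, Chapter 7]. So the expected distance to the truth is $O(m^{-1/2})$. With probability tending to one, $G$ is accepted and no wrong graph is. The claim for simple graphs follows from Theorem 2.

(b) We follow Doob's argument [7]. By ergodicity, $\mathcal S$ is almost surely a measurable function of the sample path. By Theorem 1(a), the generic spectral densities of different classes form disjoint analytic sets, which can be separated by Borel sets. By Proposition 1, $\widehat G$ is therefore almost surely a measurable function of the path. Martingale convergence gives the claim. ∎

## 6. Summary and outlook

### 6.1. Summary

At each frequency, the spectral density of an SEP looks like the covariance of a linear SCM. Across frequencies, the one-sidedness of the filters adds much more information. We showed that the resulting information about the graph is exactly its completion. This resolves Markov equivalence for bow-free acyclic graphs, and it tells which edges and direct effects can be learned under arbitrary feedback and confounding.

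### 6.2. Outlook

*Additional knowledge.* Our model allows contemporaneous effects on all edges, and any noise spectrum compatible with the bidirected edges. Theorem 1(b) uses this freedom. If all effects are known to be delayed, or the number of latent processes is bounded, more may be identifiable.

*Finite samples.* We give no bound on the sample size or on the order needed in Corollary 4. Our procedures also search over all graphs. Corollary 1 suggests a local search over completions, whose correctness remains open.

## References

[1] R. A. Ali, T. S. Richardson, P. Spirtes. Markov equivalence for ancestral graphs. *Ann. Statist.* 37, 2009.

[2] C. Améndola, P. Dettling, M. Drton, F. Onori, J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020.

[3] J. A. Bondy. Presentations of transversal matroids. *J. London Math. Soc.* 5, 1972.

[4] P. J. Brockwell, R. A. Davis. *Time Series: Theory and Methods*. Springer, 1991.

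[5] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[6] H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*, 2026.

[7] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.

[8] R. G. Douglas, H. S. Shapiro, A. L. Shields. Cyclic vectors and invariant subspaces for the backward shift operator. *Ann. Inst. Fourier* 20, 1970.

[9] R. Foygel, J. Draisma, M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Ann. Statist.* 40, 2012.

[10] P. Geiger, K. Zhang, M. Gong, D. Janzing, B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.

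[11] A. Gerhardus. Characterization of causal ancestral graphs for time series with latent confounders. arXiv:2112.08417.

[12] A. Ghassami, A. Yang, N. Kiyavash, K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

[13] D. Hayden, Y. Yuan, J. Gonçalves. Network identifiability from intrinsic noise. *IEEE Trans. Automat. Control* 62, 2017.

[14] T. Hochsprung, J. Runge, A. Gerhardus. Using time structure to estimate causal effects. arXiv:2504.11076.

[15] B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.* 5, 1973.

[16] J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25, 1972.

[17] S. W. Mogensen, N. R. Hansen. Markov equivalence of marginalized local independence graphs. *Ann. Statist.* 48, 2020.

[18] C. Nowzohour, M. H. Maathuis, R. J. Evans, P. Bühlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electron. J. Stat.* 11, 2017.

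[19] G. Raskutti, C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, 2018.

[20] N.-D. Reiter, A. Gerhardus, J. Wahl, J. Runge. Causal inference on process graphs, Part I: The structural equation process representation. arXiv:2305.11561.

[21] N.-D. Reiter, J. Wahl, A. Gerhardus, J. Runge. Causal inference on process graphs, Part II: Causal structure and effect identification. arXiv:2406.17422.

[22] N.-D. Reiter. $P$-stationary structural equation modeling: causal effect identification under temporally incomplete observations. arXiv:2611.02252.

[23] C. A. Sims. Money, income, and causality. *Amer. Econ. Rev.* 62, 1972.

[24] D. Tramontano, M. Drton, J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

[25] T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. *UAI*, 2024.

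[26] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

## Appendix A. Generic ranks and generic parameters

*Proof of the last claim of Lemma 1.* Consider a minor of $M$ that is not identically zero, with rows $P$ and columns $Z\cup\tilde U$, where $Z,U\subset O$. Up to sign and the factor $\det A$, it equals
$$\det\bigl(A_{O,O\setminus P}\mid I_{O,Z}\mid\Omega_{O,U}\bigr)=\sum_{W}c_W(A)\det\Omega_{W,U}.$$
Choose $W$ whose term is non-zero, and a bijection $\sigma:U\to W$ with $\sigma(u)\in\mathrm{sib}[u]$. Replace every cycle of $\sigma$ by fixed points.

For symmetric $\Omega$, the monomial $\prod_u\Omega_{\sigma(u),u}$ describes a disjoint union of loops and undirected paths. Its vertex degrees, together with $U$, determine $W$. Each path must be traversed from its end in $U\setminus W$, so the monomial also determines $\sigma$. Hence it does not cancel, and the minor remains a non-zero rational function. ∎

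**Lemma 4.** *Let $g=\sum_jc_jz^{n_j}e_{s_j}\in\mathcal W_+^r$, where $c_j\ne0$, $c_{j+1}/c_j\to0$ and $n_{j+1}/n_j\to\infty$. Suppose that each of $1,\dots,r$ occurs infinitely often among the $s_j$. Then the components of $g$ are algebraically independent over $\mathcal W_-$.*

*Proof.* Suppose $P(g)=0$, with $P\ne0$ of least total degree $d$. Let $g^{<j}$ be the sum of the first $j-1$ terms of $g$. Taylor expansion in $\mathcal W$ gives
$$0=P(g^{<j})+c_jz^{n_j}(\partial_{s_j}P)(g)+o(|c_j|).$$
The series $P(g^{<j})$ contains no power of $z$ above $d\,n_{j-1}$. Fix $l\in\mathbb Z$ and an index $s$. Take the coefficient of $z^{n_j+l}$, divide by $c_j$, and let $j\to\infty$ with $s_j=s$. This shows that the $l$-th coefficient of $(\partial_sP)(g)$ is zero.

So $(\partial_sP)(g)=0$ for all $s$. By minimality, all $\partial_sP$ vanish. Then $P$ is constant, and $P=P(g)=0$, a contradiction. ∎

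*Proof of Proposition 1.* For $j\ge1$, consider the polynomials of degree at most $j$ whose coefficients lie in the unit ball of $\mathcal W_-$, and for which some coefficient has an entry of modulus at least $1/j$ at a lag in $[-j,0]$. This family is compact under entrywise convergence. By dominated convergence, the parameters annihilated by one of its members form a closed set. The union of these sets over $j$ is the set of non-generic parameters. So the generic parameters form a countable intersection of open sets.

Now let $\theta$ be random, and let $f\in\mathcal W_+^r$, with $r=n+|G|$, collect its one-sided sequences. These differ from the free entries by signs and by elements of $\mathcal W_-$. So $\theta$ is generic exactly when $f$ is algebraically independent over $\mathcal W_-$.

Fix an integer $q$. Choose pairs $(s_j,a_j)\in\{1,\dots,r\}\times\{1,\dots,q\}$ so that each pair occurs infinitely often. Recursively choose a positive lag $n_j>jn_{j-1}$ at which $f_{s_j}$ has an atomless coefficient. Let $c_j$ be the difference between an independent copy of this coefficient and the coefficient itself. Then $c_j\ne0$ almost surely. The coefficients tend to zero in probability, so we can take $n_j$ large enough that
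$$\Pr\bigl(|c_j|>|c_{j-1}|/j\bigr)\le2^{-j}.$$
By the Borel–Cantelli lemma, $c_{j+1}/c_j\to0$ almost surely.

Let $f^{(a)}$ be obtained from $f$ by substituting the copies with $a_j=a$. Each $f^{(a)}$ has the law of $f$. By Lemma 4, the $qr$ components of the differences $f^{(a)}-f$ are almost surely algebraically independent. As in Lemma 2, map $\mathcal W$ to a field in which they remain independent over $K$.

Suppose that $b$ of the tuples $f^{(a)}$ are dependent. The field generated by $f,f^{(1)},\dots,f^{(q)}$ has transcendence degree over $K$ at least $qr$ and at most $r+qr-b$. Hence $b\le r$. Taking expectations gives $q\Pr(f\text{ is dependent})\le r$. Since $q$ is arbitrary, this probability is zero.

Applying this to small independent perturbations of a given parameter shows that the generic parameters are dense. They are therefore residual. ∎

## Appendix B. Proof of Proposition 2: rigidity

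Permute the rows of $A'$, and the rows and columns of $\Omega'$, according to $\pi$. Relabel the equations of $G'$ in the same way, but not its variables. That is, the arguments of $\mathrm{pa}'$ are relabelled, as are the arguments and elements of $N'$, $V'$ and $C'$. The ones in $A'$ may leave the diagonal, but nothing below uses their position. We may thus assume that
$$T_{vv}\ne0\ \text{ for all }v,\qquad A'=TA,\qquad \Omega'=T\Omega T^\dagger .$$
Both $T$ and $T^{-1}$ have entries in $\mathcal W_+$.

Let $V$ be any preorder with $T\in\mathbb T_V$, and form the objects of Section 4.1 for both graphs from this $V$. Then $\mathcal A'_v=\mathcal A_v$. Let $d_v$ and $d'_v$ be the values of (3) when the ranks are replaced by the flow numbers of $G$ and $G'$. The spaces $Q_v$ and $Q'_v$ are defined over the fraction field of $\mathcal W_+$.

**Lemma 5.** *Suppose $T_{vw}\ne0$. Then:*

1. *$Q_w\subset Q'_v$.*
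2. *$d'_v\le d_w$.*
3. *If $d'_v=d_w$, then $(T^{-1})_{ux}=0$ for all $u\in C(w)$ and $x\notin C'(v)$. In particular, $|C(w)|\le|C'(v)|$.*
4. *If $d'_v=d_w$, then $C(w)\subset C(w_1)$ whenever $T_{vw_1}\ne0$.*

*Proof.* Work in the field $F$ that Lemma 2 provides for $\theta$. The free entries of $\theta$ are algebraically independent over $K$, and the characteristic is zero. So any assignment of values in $F$ to these entries extends to a derivation $\partial$ of $F$ that vanishes on $K$. Write $\Delta=\partial A$ and $E=\partial\Omega$. The entries of $T^\dagger$ lie in $K$, so $\partial T^\dagger=0$. Differentiating $A'=TA$ and $\Omega'=A'A^{-1}\Omega T^\dagger$ gives
$$\partial A'_v=(\partial T_v)A+T_v\Delta, \tag{6}$$
$$\partial\Omega'_v=(\partial A'_v)A'^{-1}\Omega'+T_v\bigl(E-\Delta A^{-1}\Omega\bigr)T^\dagger. \tag{7}$$
Derivations annihilate $0$ and $1$. Hence $\partial A'_v$ is supported on $\mathrm{pa}'(v)$, the row $\partial\Omega'_v$ vanishes on $N'(v)$, and $(\partial T_v)A\in\mathcal A_v$. Also $\mathcal A_w\subset\mathcal A_v$, because $w\in V(v)$. From now on we take $\Delta$ and $E$ to be zero outside row $w$.

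For the first claim, take $\Delta_w=e_p$ with $p\in\mathrm{pa}(w)$. Then (6) shows $T_{vw}e_p\in Q'_v$. So $Q_w\subset Q'_v$.

Next take any $\Delta_w\in Y_w$ and any $E_w\in F^{\mathrm{sib}[w]}$. Now (6) shows $\partial A'_v\in Y'_v$. Multiply (7) on the right by $m\in U'_v$. The left side and the first term on the right vanish, which leaves
$$\bigl(E_w-\Delta_wA^{-1}\Omega\bigr)\,T^\dagger m=0 .$$
Varying $E_w$ shows that $T^\dagger m$ is supported on $N(w)$. Varying $\Delta_w$ then gives
$$T^\dagger U'_v\subset U_w. \tag{8}$$

We have $\dim U_w=d_w$ by Lemma 1. The parameter $\theta'$ need not remain generic in $F$. However, $\mathcal W_+$ embeds in $F$, so the free entries of $A'$ remain algebraically independent over $\mathbb Q$. In the primed version of (3), the last rank therefore equals its flow number, and the other rank is at most its flow number. So $\dim U'_v\ge d'_v$, and (8) proves the second claim.

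Now suppose $d'_v=d_w$. Then (8) is an equality. Applying (8) to $w_1$ gives $U_w\subset U_{w_1}$, and taking supports proves the fourth claim.

Moreover, $\dim U'_v=d'_v$, so both ranks in the primed version of (3) equal their flow numbers. For $x\in N'(v)\setminus C'(v)$, deleting the column $\tilde x$ lowers the flow number, and hence the rank. Thus $U'_v$ is supported on $C'(v)$. It follows that for $x\notin C'(v)$, row $x$ of $(T^\dagger)^{-1}$ annihilates $U_w$. Call this row $g$. Its entries lie in $K$.

Let $u\in C(w)$, and choose $m\in U_w$ with entries in $K(\theta)$ and $m_u\ne0$. Let $\tau$ be the automorphism of $K(\theta)$ over $K$ that doubles column $u$ of $\Omega$ and fixes the other free entries. Applying $\tau$ to the equations defining $U_w$ shows that
$$\tau(m)+\tau(m_u)e_u\in U_w .$$
Since $g\,\tau(m)=\tau(gm)=0$, we get $g_u\tau(m_u)=0$, and so $g_u=0$. But $g_u$ is the conjugate of $(T^{-1})_{ux}$, so this entry is zero. The rows of $T^{-1}$ indexed by $C(w)$ are independent and supported on $C'(v)$, which gives $|C(w)|\le|C'(v)|$. ∎

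*Proof of Proposition 2.* We show by induction that Definition 3 produces the same preorder $V$ for both graphs in every round, and that $T\in\mathbb T_V$. This is trivial at the start. Suppose it holds at the beginning of a round.

Choose a permutation $\sigma$ with $(T^{-1})_{v,\sigma v}\ne0$ for all $v$. Since $\theta'$ is generic and $T^{-1}\in\mathbb T_V$, Lemma 5 also holds with the two models exchanged. Its second claim gives $d'_v\le d_v\le d'_{\sigma v}$. Summing over $v$ shows that all these inequalities are equalities. Its first and third claims then give
$$Q'_{\sigma v}\subset Q_v\subset Q'_v,\qquad |C'(\sigma v)|\le|C(v)|\le|C'(v)| .$$
Summing dimensions and cardinalities yields $Q_v=Q'_v$ and $|C(v)|=|C'(v)|$.

By the third claim, right multiplication by $T^{-1}$ therefore maps the vectors supported on $C(v)$ onto those supported on $C'(v)$. Hence
$$T_{ux}=0\qquad\text{for }u\in C'(v),\ x\notin C(v). \tag{9}$$
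As $T_{uu}\ne0$, this forces $C'(v)\subset C(v)$, and so $C'(v)=C(v)$. Thus the round updates $V$ in the same way for both graphs.

If $T_{vw}\ne0$, the fourth claim of Lemma 5 gives $C(v)\subset C(w)$. By (9), $v\in C(x)$ implies $w\in C(x)$. So condition (2) holds and $w$ stays in $V(v)$. This completes the induction.

In the last round, $Q_v=Q'_v$ and (4) give $\widehat{\mathrm{pa}}[v]=\widehat{\mathrm{pa}}{}'[v]$. Undoing the relabelling proves the proposition. ∎

## Appendix C. Proof of Proposition 3: deformation

By Lemma 1, choose a constant parameter $\theta_0=(A_0,\Omega_0)$ close to $(I,I)$ at which all ranks equal their flow numbers. Use the final sets $V$, $Z$ and $C$, and put $r_v=\rho(Z(v),\mathrm{pa}(v))$. By the definition of $\widehat{\mathrm{pa}}$ and Lemma 1, also $\rho(Z(v),\widehat{\mathrm{pa}}(v))=r_v$. Choose $P_v\subset\mathrm{pa}(v)$ and $Z_v\subset Z(v)$, both of size $r_v$, such that $(A_0^{-1})_{P_v,Z_v}$ is invertible. Let
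$$\mathcal C=\prod_{v}\mathcal W_+^{\,\widehat{\mathrm{pa}}(v)\setminus P_v}.$$

*Construction of $\Psi$.* For $\theta\in\Theta_{<1}(G)$ near $\theta_0$, the matrix $(A^{-1})_{P_v,Z_v}$ is invertible over $\mathcal W_+$. So each $c_v$ extends uniquely to a row $y_v$ over $\mathcal W_+$, supported on $\widehat{\mathrm{pa}}(v)$, such that $y_vA^{-1}$ vanishes on $Z_v$. This row is linear in $c_v$ and smooth in $\theta$.

At every frequency, $(A^{-1})_{\widehat{\mathrm{pa}}(v),Z(v)}$ has rank at most $r_v$, so its columns in $Z_v$ span the others. Hence $y_vA^{-1}$ vanishes on all of $Z(v)$. Let $y$ be the matrix with rows $y_v$, and put
$$T=I+yA^{-1}\in\mathbb T_V,\qquad \Psi(\theta,c)=\bigl(A+y,\ T\Omega T^\dagger\bigr).$$
For $u\in C(v)$, Lemma 3(1) gives $\Omega_{wx}=0$ for all $w\in V(v)$ and $x\in V(u)$. So $(T\Omega T^\dagger)_{vu}=0$, and $\Psi(\theta,c)$ has pattern $\widehat G$. It lies in $\Theta_{<1}(\widehat G)$ for $(\theta,c)$ near $(\theta_0,0)$. Since $A+y=TA$, property 1 holds.

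*The derivative.* Put $R_0=A_0^{-1}\Omega_0$. The derivative of $\Psi$ at $(\theta_0,0)$ is
$$(\delta A,\delta\Omega,c)\longmapsto\bigl(\delta A+y,\ \ \delta\Omega+yR_0+(yR_0)^\dagger\bigr),$$
where $y$ is formed with $A_0$. We reach a given target in three steps, each bounded and linear.

First, choose the entries of $c$ on the directed edges of $\widehat G$ that are not in $G$ to match the target.

Second, consider a bidirected edge $u\leftrightarrow v$ of $\widehat G$ that is not in $G$. By Lemma 3(2), both $u\in N(v)\setminus C(v)$ and $v\in N(u)\setminus C(u)$. Write the $(v,u)$ entry of the target as $h_1(z)+h_2(1/z)$ with $h_1,h_2\in\mathcal W_+$ and $h_2(0)=0$. It suffices to arrange
$$(yR_0)_{vu}=h_1,\qquad (yR_0)_{uv}=h_2$$
for all these edges at once. The remaining entries of $c_v$, those on $\mathrm{pa}(v)\setminus P_v$, add to $y_v$ an arbitrary $\mathcal W_+$-linear combination of vectors in the real space $Y_v$ at $\theta_0$. By (5), they can therefore prescribe all entries $(yR_0)_{vu}$ with $u\in N(v)\setminus C(v)$.

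Third, choose $\delta A$ and $\delta\Omega$ to match the target on the free entries of $G$. This proves property 2.

*Variation of a link function.* Under the hypothesis of property 3, row $p$ of $(A_0^{-1})_{\widehat{\mathrm{pa}}(v),Z(v)}$ lies in the span of the other rows. So this matrix has a left null vector with non-zero entry $p$. Hence the linear map $c\mapsto y_{vp}$ is non-zero at $\theta_0$, and by continuity at all nearby $\theta$. The set of $(\theta,c)$ with $y_{vp}\ne0$ is therefore open and dense. ∎
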